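# Assortment Optimization and the Tradeoff between Sampling and Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exclusion set formulation of Khalid and Sturt (2025) for the sample average approximation of assortment optimization becomes tighter as samples are added. We ask how much branching the extra samples can save, and we determine the answer up to constants in the exponent. Consider the total size of the linear programs that branch-and-bound needs, with the best number of samples, to reach a small constant gap on $N$ products under a multinomial logit or Markov chain model. In the worst case, this size is $2^{\Theta(N)}$ if the formulation is built once. It is $N^{\Theta(\sqrt N)}$ if the formulation is rebuilt at each node, and adding all the inequalities of Ma (2023) does not improve it. We then introduce Benders cuts of higher degree that achieve $N^{\Theta(N^{1/3})}$, and we prove that no cuts involving one sample at a time can do better.

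## 1. Introduction

The sample average approximation lets a firm optimize its assortment under any random utility model that it can simulate. The firm draws $K$ customers and solves a mixed-integer program for the assortment that earns the most from them. The number $K$ is normally chosen on statistical grounds. With $N$ products, order $N/\varepsilon^2$ samples give accuracy $\varepsilon$ (Kleywegt et al. 2002), and further samples are regarded as a computational burden.

The *exclusion set formulation* of Khalid and Sturt (2025) gives samples a second use. It assigns a common variable to any two customers whose top products form the same set, and each such collision can tighten the linear programming relaxation. Under the multinomial logit (MNL) model, the relaxation becomes exact as $K\to\infty$. A firm facing an open optimality gap can therefore either branch or simulate more customers.

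This paper determines the rate of exchange between those two options. The rate depends on when collisions are detected: once at the root, or again after each branching decision. It can also be improved, by a superpolynomial factor, with a new family of Benders cuts.

### 1.1. Related Literature

Bertsimas and Mišić (2019) gave the standard formulation for ranking-based choice models, together with a Benders decomposition. Ma (2023) strengthened it with inequalities for all pairs of rankings. Through a comparison with optimal stopping, he proved that his relaxation is exact for the true distribution of any Markov chain model. Khalid and Sturt (2025) keep a subset of his inequalities that allows variables to be merged. The empirical distribution of a sample is generally not a Markov chain model, and we know of no earlier bounds on the number of samples or nodes that these formulations need.

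Several of our tools come from other areas. Branching until the remaining terms are short, and then applying Chebyshev polynomials, is a technique from learning theory. It was used by Klivans and Servedio (2004) and by Diakonikolas et al. (2025), whose agnostic learner for disjunctions is the closest antecedent of our Theorem 4 and also has exponent $1/3$. The polynomial in Lemma 2 adapts known approximations of the OR function (Nisan and Szegedy 1994, Kahn et al. 1996, Buhrman et al. 1999). The moment matching in Theorem 5 is a dual form of a bound of Newman and Rivlin (1976). Theorem 1 uses a midpoint argument from the study of general branching (Dadush and Tiwari 2020, Dey et al. 2023). Chandrasekaran and Jordan (2013) study tradeoffs between data and computation in statistical estimation.

### 1.2. Contributions

The table shows the worst-case cost of reaching a gap of $\varepsilon$ under Markov chain models. Cost is the number of leaves times the size of the relaxation; Corollary 1 gives the precise statement.

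| Relaxation used at the nodes | Cost |
|---|---|
| Bertsimas–Mišić, or exclusion sets built once | $2^{\Theta(N)}$ |
| Ma, or exclusion sets rebuilt at each node | $N^{\Theta(\sqrt{N\ln(1/\varepsilon)})}$ |
| Benders cuts of higher degree | $N^{\Theta((N\ln^2(1/\varepsilon))^{1/3})}$ |

1. We show that the exclusion set formulation, built once, can need exponentially many samples or exponentially many nodes. This holds even with branching on arbitrary disjunctions in the assortment variables (Section 3).

2. We propose rebuilding the formulation at each node. With about $\binom Na$ samples and $\binom Nb$ leaves, the worst-case gap is then $\exp(-\Theta(1+ab/N))$. The lower bound also holds for Ma's larger formulation (Section 4).

3. We give explicit Benders cuts of degree $a$ that improve the gap to $\exp(-\Theta(1+a\sqrt{b/N}))$. The lower bound holds for all cuts of that degree that involve one sample at a time (Section 5).

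Our methods use only the samples, and their guarantees hold for every random utility model relative to a benchmark defined in Section 2.4. Our lower bounds use MNL models with two prices, for which the true problem is easy (Talluri and van Ryzin 2004). The longer proofs are deferred to Appendices A–F.

## 2. Preliminaries

### 2.1. Problem Setting

Products $i\in[N]$ have revenues $r_i\in(0,1]$. A customer is a random list $(i_1,i_2,\ldots)$ of the products that she prefers to the no-purchase option, best first. Offered an assortment $S\subseteq[N]$, she buys the first product on her list that lies in $S$, if there is one. Let $R(S)$ be the resulting revenue, and let $R_k(S)$ be the revenue from the $k$th of $K$ independent samples. Define
$$v^*=\max_S\mathbb E R(S),\qquad \hat v=\max_S\frac1K\sum_{k=1}^K R_k(S).$$
Note that $\mathbb E\hat v\ge v^*$.

The *exclusion sets* of sample $k$ are $E_{k,\ell}=\{i_{k,1},\ldots,i_{k,\ell}\}$. We write $x(E)=\sum_{i\in E}x_i$ and
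$$M(a)=\sum_{j=0}^a\binom Nj,\qquad\text{so that}\quad (N/a)^a\le M(a)\le(eN/a)^a\quad\text{for }a\in[N].$$

### 2.2. Existing Formulations

Let $x_i$ indicate that product $i$ is offered, and let $y_{k,\ell}$ indicate that sample $k$ buys $i_{k,\ell}$. Write $y_k(E)=\sum_{\ell:\,i_{k,\ell}\in E}y_{k,\ell}$. The *basic relaxation*, due to Bertsimas and Mišić (2019), is
$$\max_{x\in[0,1]^N,\;y}\ \frac1K\sum_{k,\ell}r_{i_{k,\ell}}y_{k,\ell}\quad\text{subject to}\quad 0\le y_{k,\ell}\le x_{i_{k,\ell}}\le y_k(E_{k,\ell})\le1\quad\forall k,\ell.\tag{1}$$
It implies every Benders cut used by Bertsimas and Mišić (2019) or Khalid and Sturt (2025), so our lower bounds for (1) apply to both decomposition methods.

The *static relaxation* adds the equalities
$$y_k(E)=y_{k'}(E)\quad\text{whenever $E$ is an exclusion set of both $k$ and $k'$}.\tag{2}$$
Writing $z_E$ for the common value gives the exclusion set formulation of Khalid and Sturt (2025). Its constraints are
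$$z_\emptyset=0,\qquad 0\le z_{E\cup\{i\}}-z_E\le x_i\le z_{E\cup\{i\}}\le1\tag{3}$$
for the sampled pairs $(E,i)=(E_{k,\ell-1},i_{k,\ell})$.

The *pairwise relaxation* adds to (1) all the inequalities of Ma (2023):
$$y_k(E_{k,\ell})\ge y_{k'}(E_{k,\ell})\quad\forall k,k',\ell.\tag{4}$$

### 2.3. Branch-and-Bound Trees

A *node* $(I,Z)$ fixes $x_i=1$ on $I$ and $x_i=0$ on $Z$. The remaining products form the set $F$ of *free* products. A *tree* starts at $(\emptyset,\emptyset)$ and repeatedly branches on a free product. It may depend on the samples in any way.

The *bound* of a tree is the largest relaxation value among its leaves, and its *gap* is the bound minus $\hat v$. Branch-and-bound needs a tree with gap at most $\varepsilon$ to prove $\varepsilon$-optimality, even if it is given an optimal assortment at the start. Our results concern these proofs, and we do not study the search for an incumbent.

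### 2.4. The Infinite-Sample Benchmark

Let $v^\infty$ be the maximum of $\mathbb E\sum_\ell r_{i_\ell}(z_{E_\ell}-z_{E_{\ell-1}})$ subject to (3) for *all* $E$ and $i\notin E$, where $E_\ell=\{i_1,\ldots,i_\ell\}$. If every list has positive probability, this is the limit of the root bound as $K\to\infty$.

A *stopping rule* reads a random list one product at a time and may randomize. It can accept the current product and collect its revenue. It earns zero if it gives up or the list ends. Let $V$ be the best expected payoff of a stopping rule. Then
$$v^*\le v^\infty\le V,$$
because a feasible $z$ defines the rule that stops at position $\ell$ with probability $z_{E_\ell}-z_{E_{\ell-1}}$.

In a *Markov chain model* (Blanchet et al. 2016), the list records the first visits of a Markov chain that is absorbed at the no-purchase option. MNL is a special case. For these models $V=v^*$ (Ma 2023, Section 3), since a finite Markov chain is optimally stopped on first entering a fixed set of states.

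## 3. The Static Exclusion Set Formulation

Although $v^\infty=v^*$ under MNL, the static relaxation can approach this limit very slowly, and branching does not compensate.

**Theorem 1.** *There is a constant $\varepsilon_0>0$ such that, for all large $N$, some MNL model has the following property. If $N/\varepsilon_0^2\le K\le2^{N/32}$, then with probability at least $1-2^{-N/32}$, every cover of $\{0,1\}^N$ by at most $2^{N/32}$ convex sets includes a set $P$ for which the static relaxation with $x\in P$ has value greater than $\hat v+\varepsilon_0$. For the basic relaxation, the upper limit on $K$ is unnecessary.*

The leaves of a tree form such a cover, even when the tree uses general disjunctions and valid cuts in $x$. The instance has many popular products that appear on the lists in random order. They can be excluded at no loss of revenue, but they continue to prevent collisions after being fixed to zero.

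## 4. The Rebuilt Exclusion Set Formulation

### 4.1. The New Relaxation

Theorem 1 suggests ignoring excluded products when detecting collisions. The *rebuilt relaxation* at $(I,Z)$ adds to (1) the valid equalities
$$y_k(E_{k,\ell})=y_{k'}(E_{k',\ell'})\quad\text{whenever}\quad E_{k,\ell}\setminus Z=E_{k',\ell'}\setminus Z.\tag{5}$$
This is the exclusion set formulation for the lists with $Z$ deleted, so it is never larger than the static formulation.

**Proposition 1.** *At every node, the values of the relaxations satisfy* pairwise $\le$ rebuilt $\le$ static $\le$ basic.

*Proof.* Only the first inequality needs an argument. Let $E$ and $E'$ be exclusion sets of $k$ and $k'$ with $E\setminus Z=E'\setminus Z$. Since $y$ vanishes on $Z$, (4) gives $y_k(E)\ge y_{k'}(E)=y_{k'}(E')$. Exchanging the two samples gives (5). ∎

### 4.2. The Branching Rule

The *residual list* of a sample consists of the free products that precede every product of $I$ on its list. Given a threshold $L$, call a sample *long* if its residual list has more than $L$ products, and *short* otherwise.

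The tree $\mathcal T(L,b)$ branches at every node that has $|I|<b$ and at least one long sample. It selects the product that occurs most often in the first $L$ positions of the long residual lists.

**Lemma 1.** *The tree $\mathcal T(L,b)$ has at most $M(b)$ leaves. At each leaf, the fraction of long samples is at most $e^{-Lb/N}$.*

*Proof.* A leaf $(I,Z)$ contains the assortment $I$, so distinct leaves have distinct sets $I$, each of size at most $b$. The selected product occurs in the first $L$ positions for at least a fraction $L/N$ of the long samples, and fixing it to one makes them short. No branching makes a short sample long. Finally, a leaf has either no long samples or $|I|=b$. ∎

### 4.3. The Tradeoff

**Theorem 2.** *For every distribution over lists and all $a,b\in[N]$, the tree $\mathcal T(a,b)$ with the rebuilt relaxation satisfies*
$$\mathbb E[\mathrm{bound}]\le V+e^{-ab/N}+\sqrt{M(a)/K}.$$
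*If each leaf also has a variable $z_G$ for every $G\subseteq F$ with $|G|\le a$, subject to all constraints (3) among these variables, then $V$ can be replaced by $v^\infty$.*

For Markov chain models, the last two terms bound the expected gap. For other models, the second statement attains the infinite-sample bound, up to these terms, without building its $2^N$ variables. The next theorem shows that the rate $ab/N$ cannot be improved.

**Theorem 3.** *There are constants $c,C>0$ with the following property. Let $1\le a,b\le cN$ be integers and let $\varepsilon=\exp(-C(1+ab/N))$. For some MNL model and every $K$ with $N/\varepsilon^2\le K\le M(a)$, with probability at least $1-2^{-N}$, every tree with at most $M(b)$ leaves has gap greater than $\varepsilon$ under the pairwise relaxation.*

For small enough $c$, the range of $K$ is nonempty whenever $a\ge2$. By Proposition 1, Theorem 3 and the first statement of Theorem 2 apply to both the rebuilt and the pairwise relaxation. Thus the inequalities that Khalid and Sturt omit from (4) do matter once branching begins. Rebuilding recovers their worst-case benefit with a formulation whose size is linear in $K$ rather than quadratic.

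## 5. The Lifted Benders Decomposition

### 5.1. Relaxations of Higher Degree

To improve on Theorem 3, we let all samples share variables for small sets of products, whether or not those sets lead any list. As in Sherali and Adams (1990), let $\mu_G$ represent $\prod_{i\in G}x_i$ for $G\subseteq F$ with $|G|\le d$. Let $q_k$ represent $R_k(S)$.

**Definition 1.** A *relaxation of degree $d$* at a node maximizes $\frac1K\sum_kq_k$ subject to any of the equalities (5) and any linear inequalities that

- hold for every assortment in the node, and
- involve only $x$, $\mu$, and the variables $(y_k,q_k)$ of a single sample.

This class is broad. It allows the exact convex hull of the vectors $\mu$, together with every Pareto-optimal Benders cut in $\mu$. The rebuilt relaxation is an example of degree one.

### 5.2. Chebyshev Cuts

The revenue from a list is $\sum_\ell r_{i_\ell}x_{i_\ell}\mathbb I\{x(E_{\ell-1})=0\}$. We obtain a cut by replacing the indicator with a nonnegative polynomial.

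**Lemma 2.** *For integers $1\le m\le L$, there is an explicit polynomial $g\ge0$ of degree at most $8\sqrt{Lm}-2$ with $g(0)=1$ and $\sum_{t=1}^Lg(t)\le e^{-m}$.*

Given $a,b\in[N]$, set
$$L=\lceil a\sqrt{N/b}\,\rceil,\qquad m=\lfloor a^2/(64L)\rfloor.$$
For a short sample $k$, let $j_1,j_2,\ldots$ be its residual list, followed by its first product from $I$ if it has one. Expand
$$x_{j_\ell}\,g(x_{j_1}+\cdots+x_{j_{\ell-1}})$$
using $x_i^2=x_i$, and $x_i=1$ for $i\in I$. The result has degree at most $a$. Replacing each monomial by its variable $\mu_G$ gives a linear function $u_{k,\ell}(\mu)$.

The *Chebyshev master problem* maximizes $\frac1K\sum_kq_k$ subject to $0\le\mu\le1$, $\mu_\emptyset=1$, $q\le1$, and, for each short sample $k$,
$$q_k\le\sum_\ell r_{j_\ell}u_{k,\ell}(\mu),\qquad u_{k,\ell}(\mu)\ge0\ \ \forall\ell,\qquad\sum_\ell u_{k,\ell}(\mu)\le1+e^{-m}.\tag{6}$$
If $m=0$, we omit (6).

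These cuts are valid. At an assortment, $u_{k,\ell}$ vanishes on products that are not offered, and it takes the successive values $g(0),g(1),\ldots$ on those that are. The master problem is a relaxation of degree $a$. It does not use (5), so its cuts can be generated separately for each sample.

### 5.3. The Tradeoff

**Theorem 4.** *For every distribution over lists and all $a,b\in[N]$, the tree $\mathcal T(L,b)$ with the Chebyshev master problem satisfies*
$$\mathbb E[\mathrm{bound}]\le V+5\exp\!\Big(-\frac{a\sqrt{b/N}}{128}\Big)+2\sqrt{NM(a)/K}.$$

**Theorem 5.** *There are constants $c,C>0$ with the following property. Let $1\le b\le cN$ and $1\le a\le c\sqrt{Nb}$ be integers, and let $\varepsilon=\exp(-C(1+a\sqrt{b/N}))$. For some MNL model and every $K$ with $N/\varepsilon^2\le K\le M(a)$, with probability at least $1-2^{-N}$, every tree with at most $M(b)$ leaves has gap greater than $\varepsilon$ under all relaxations of degree $a$. If the relaxations do not use (5), the upper limit on $K$ is unnecessary.*

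Hence the $O(N)$ inequalities per sample in (6) attain the same worst-case rate as all valid single-sample inequalities of that degree combined with rebuilt exclusion sets.

### 5.4. Comparison of the Formulations

Define the *cost* of a tree as its number of leaves times $K+M(d)$. Here $d$ is the degree for the relaxations of Definition 1, and $d=1$ for the other four relaxations. For each explicit relaxation in this paper, the total numbers of variables and constraints are polynomial in the cost.

For a given type of relaxation, let $W(N,\varepsilon)$ be the least $W$ with the following property. For every Markov chain model on $N$ products, there is a $K\ge N/\varepsilon^2$ such that, with probability at least $1/2$, some tree has cost at most $W$ and gap at most $\varepsilon$.

**Corollary 1.** *There is a constant $\varepsilon_1>0$ such that, for large $N$ and $e^{-\sqrt N}\le\varepsilon\le\varepsilon_1$,*
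$$W(N,\varepsilon)=\begin{cases}2^{\Theta(N)}&\text{for the basic and static relaxations},\\ N^{\Theta(\sqrt{N\ln(1/\varepsilon)})}&\text{for the rebuilt and pairwise relaxations},\\ N^{\Theta((N\ln^2(1/\varepsilon))^{1/3})}&\text{for relaxations of freely chosen degree}.\end{cases}$$
*The same estimates hold if only MNL models are considered.*

## 6. Conclusion and Future Work

Additional samples can replace branching in assortment optimization, and we have determined the worst-case rate at which they do so. Our estimates are asymptotic, and the hard instances have long lists. They are therefore consistent with the speedups that Khalid and Sturt (2025) report for lists of at most five products. Three directions remain open.

1. **Stronger branching and cuts.** Theorems 3 and 5 concern branching on single products. They do not cover general disjunctions, or cuts other than (4) and (5) that combine several samples.

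2. **Cardinality constraints.** The benchmark $V$ ignores limits on the size of the assortment, so a different argument is needed under such limits.

3. **Computation.** We have not tested our methods numerically. Rebuilding is the natural first candidate, since it can only shrink and tighten the formulation.

## Appendix A. Proof of Theorem 1

### A.1. The hard instances

An MNL model with weights $w_i$ can be generated from independent exponential times $T_i$ with rates $w_i$, where earlier options are preferred. In all our lower bounds:

- The no-purchase option has weight $1$.
- Product $N$ has weight $1$ and revenue $1$.
- The other $n=N-1$ products, called *ordinary*, have revenue $1/2$.

Let $\tau$ be the smaller of $T_N$ and the no-purchase time. Set $\xi=1$ if $\tau=T_N$ and $\xi=-1$ otherwise, and let $A=\{i\in[n]:T_i<\tau\}$. Then $\tau$ is exponential with rate $2$, and $\xi$ is a uniform sign independent of $(\tau,T_1,\ldots,T_n)$. The list begins with $A$. It then continues with $N$ if $\xi=1$ and ends if $\xi=-1$.

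In any solution of (1) with $x_N=1$, sample $k$ therefore earns
$$\tfrac12+\tfrac12\xi_k\big(1-y_k(A_k)\big).\tag{7}$$
In particular, assortments containing $N$ have expected revenue $1/2$, and all others have at most $1/2$.

### A.2. The proof

Give $n_1=\lfloor n/2\rfloor$ *light* ordinary products weight $1/n_1$. Give the other $n_2=n-n_1$ *heavy* ordinary products weight $1$.

**Step 1: a fractional point.** By Hoeffding's inequality, a Hamming ball of radius $n_1/4$ contains at most a fraction $e^{-n_1/8}$ of $\{0,1\}^{n_1}$. Greedy selection thus gives at least $e^{n_1/8}>2^{N/32}$ sets of light products whose pairwise symmetric differences have size at least $n_1/4$. Add $N$ to each set.

Two of these assortments lie in the same member $P$ of the cover, and so does their midpoint $x$. This point equals $1$ on $J\cup\{N\}$, equals $1/2$ on $D$, and is zero elsewhere. Here $J$ and $D$ are disjoint sets of light products with $|D|\ge n_1/4$.

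**Step 2: special samples.** For a fixed such pair $(J,D)$, call a sample *special* if:

1. $\xi=1$ and $\tau\in(3/4,1]$;
2. $T_i>1$ for all $i\in J$;
3. $T_i>1/2$ for all $i\in D$, and $T_i\le3/4$ for at least two $i\in D$;
4. at least $n_2/4$ heavy products have $T_i\le1/2$, and at most $3n_2/4$ have $T_i\le1$.

These events are independent, and each has probability bounded below by an absolute constant. For the third, split $D$ into two parts of size at least $n_1/9$. Their earliest times are independent exponentials with rates in $[1/9,1]$. For the fourth, use the law of large numbers and $1/4<1-e^{-1/2}<1-e^{-1}<3/4$. So a sample is special with probability at least some constant $p>0$.

**Step 3: a feasible solution.** On the exclusion sets $E$ of sample $k$, put $y_k(E)=\max_{i\in E}x_i$ if $k$ is special, and $y_k(E)=\min\{1,x(E)\}$ otherwise. Both choices satisfy (1).

They differ only if $N\notin E$ and $|E\cap D|\ge2$. If such a set is an exclusion set of a special sample, its heavy products are that sample's $j$ earliest heavy products, for some $j\in[n_2/4,3n_2/4]$. The probability that any two samples have the same $j$ earliest heavy products for some such $j$ is at most $K^2N2^{-n_2/4}$. Outside this event, (2) holds for every choice of $(J,D)$.

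**Step 4: its value.** By (7), sample $k$ earns
$$\tfrac12+\tfrac12\xi_k\big(1-\min\{1,x(A_k)\}\big)+\tfrac14\mathbb I\{k\text{ is special}\}.$$
Set $\varepsilon_0=p/14$, and apply Hoeffding's inequality with a union bound over pairs $(J,D)$ and assortments. Except with probability $3\cdot3^Ne^{-2N}$, the sum of the first two terms averages at least $1/2-\varepsilon_0$, the fraction of special samples is at least $13\varepsilon_0$, and $\hat v\le1/2+\varepsilon_0$. The value then exceeds $\hat v+\varepsilon_0$.

For large $N$, the failure probabilities in Steps 3 and 4 sum to at most $2^{-N/32}$. The upper limit on $K$ was used only to verify (2). ∎

## Appendix B. Proof of Theorem 2

We use a standard consequence of Hoeffding's lemma. For any finite family $\mathcal F$ of $[0,1]$-valued functions of a list, the largest excess $\Delta$ of a sample mean over the corresponding expectation satisfies
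$$\mathbb E\Delta\le\sqrt{\ln|\mathcal F|/(2K)}.\tag{8}$$

For a node $(I,Z)$ and a family $\mathcal G$ of sets of size at most $a$, define a stopping rule as follows. The rule skips products in $Z$ and gives up at the $(a+1)$th free product. Before that, it accepts any product in $I$, and it accepts a free product if the set of free products read so far belongs to $\mathcal G$. There are at most $3^N2^{M(a)}$ such rules. Since $N\le M(a)$, their payoffs satisfy $\mathbb E\Delta\le\sqrt{M(a)/K}$.

Consider a feasible solution at a leaf. If $G\subseteq F$ has the form $E_{k,\ell}\setminus Z$, let $z_G=y_k(E_{k,\ell})$, which is well defined by (5). Otherwise, let $z_G=0$. Draw $\omega$ uniformly from $[0,1)$ and use the rule with
$$\mathcal G=\{G\subseteq F:|G|\le a,\ z_G>\omega\}.$$

On a short sample $k$, this rule stops at position $\ell$ with probability exactly $y_{k,\ell}$. Indeed, $y_k(E_{k,\ell})$ is nondecreasing in $\ell$, does not change at products in $Z$, and equals one from the first product in $I$ onward. Each long sample earns at most one in the relaxation.

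By Lemma 1, the objective value is at most the expected payoff of this randomized rule plus $\Delta+e^{-ab/N}$. That expected payoff is at most $V$, which proves the first statement.

For the second statement, the solution already specifies $z_G$ for all $G\subseteq F$ with $|G|\le a$. Use these values in $\mathcal G$, and define
$$\bar z_E=\begin{cases}1&\text{if }E\cap I\neq\emptyset,\\ \max\{z_G:G\subseteq E\cap F,\ |G|\le a\}&\text{otherwise}.\end{cases}$$
Then $(x,\bar z)$ satisfies (3) for every pair $(E,i)$. This is immediate for $i\in I\cup Z$. For $i\in F$, it follows from $z_{\{i\}}\ge x_i$ and $z_G\le z_{G\setminus\{i\}}+x_i$.

By monotonicity, $\bar z_E=z_{E\cap F}$ whenever $E\cap I=\emptyset$ and $|E\cap F|\le a$. Hence on any list, until the rule gives up, it stops at position $\ell$ with probability $\bar z_{E_\ell}-\bar z_{E_{\ell-1}}$. Its expected payoff is therefore at most $v^\infty$. ∎

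## Appendix C. Proof of Theorem 3

Appendices C.1 and C.2 are also used for Theorem 5. Throughout, $c$ is a sufficiently small constant, so $N\ge1/c$ is large. For $1\le a\le cN$,
$$\binom{\lfloor n/2\rfloor}{8a}\ \ge\ \Big(\frac n{1024a}\Big)^{8a}\ \ge\ 8N\,M(a).\tag{9}$$
The first inequality follows from $\binom hj\ge(h/j)^j$. The second follows from $8N\le(8N/a)^a$ and $M(a)\le(eN/a)^a$, because $N/a\ge1/c$.

### C.1. Every small tree has an open leaf

Let $F_0=F\cap[n]$. Call a node *open* if $N\notin Z$, $|I\cap[n]|\le8b$, and $|F_0|\ge n/2$.

**Lemma 3.** *If $1\le b\le cN$, then every tree with at most $M(b)$ leaves has an open leaf.*

*Proof.* Let $h=\lfloor n/2\rfloor$. For each $J\subseteq[h]$ of size $8b$, walk down the tree as follows. At a branching on $N$, take the value one. At the $j$th branching on an ordinary product, take the value one exactly when $j\in J$. Halt at a leaf or after $h$ ordinary branchings.

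Any leaf reached in this way is open. If no walk reaches a leaf, the walks end at the roots of $\binom h{8b}$ disjoint subtrees. By (9), the tree then has more than $M(b)$ leaves. ∎

### C.2. Private samples

Let $16\le L\le n/128$. Use the instance of Appendix A.1 in which every ordinary product has weight $w=8L/n\le1/16$. At an open node, call a sample a *candidate* if
$$\xi=1,\qquad\tau\in[1,2],\qquad A\cap I=\emptyset,\qquad L\le|A\cap F_0|\le|F_0|/2.$$

Condition on $\xi$ and on a value of $\tau$ in $[1,2]$. The ordinary products then belong to $A$ independently, each with probability $1-e^{-w\tau}\in[w/2,2w]$. The mean of $|A\cap F_0|$ lies between $2L$ and $|F_0|/8$. By the inequalities of Chebyshev and Markov,
$$\mathbb P\big(L\le|A\cap F_0|\le|F_0|/2\ \big|\ \xi,\tau\big)\ge1-\tfrac2L-\tfrac14\ge\tfrac12.\tag{10}$$
Independently, $A\cap I=\emptyset$ with probability at least $e^{-16wb}$. Since $\mathbb P(1\le\tau\le2)>1/9$, a sample is a candidate with probability at least
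$$p_0=e^{-128Lb/n}/36.$$

Suppose that for each open node we fix, before sampling, a function $\varphi:2^{[n]}\to[0,1]$ and a relation "$k$ *conflicts* with $k'$". The relation must depend only on those two samples and satisfy
$$\mathbb P(k\text{ conflicts with }k'\mid\text{sample }k',\ k\text{ is a candidate})\le\frac1{4K}\qquad(k\ne k').\tag{11}$$
Call a candidate *private* if it conflicts with no other sample.

**Lemma 4.** *Let $1\le b\le cN$, $\gamma\in(0,1]$, $0<\varepsilon\le\gamma p_0/13$, and $K\ge N/\varepsilon^2$. Suppose that the relaxation at each open node always has a feasible solution in which every sample $k$ earns at least*
$$\tfrac12+\tfrac12\xi_k\varphi(A_k)+\gamma\,\mathbb I\{k\text{ is private}\}.$$
*Then, with probability at least $1-2^{-N}$, every tree with at most $M(b)$ leaves has gap greater than $\varepsilon$.*

*Proof.* Fix an open node, and let $p\ge p_0$ be the probability of being a candidate there. Each of the following statements fails with probability at most $e^{-2K\varepsilon^2}\le e^{-2N}$.

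1. The average of $\frac12+\frac12\xi_k\varphi(A_k)$ is at least $\frac12-\varepsilon$.
2. There are at least $(p-\varepsilon)K$ candidates.
3. At most $(p/4+\varepsilon)K$ candidates conflict with an earlier sample.
4. At most $(p/4+\varepsilon)K$ candidates conflict with a later sample.

The first two follow from Hoeffding's inequality. For the third, (11) shows that, given samples $1,\ldots,k-1$, sample $k$ is counted with probability at most $p/4$. The Azuma–Hoeffding inequality then applies. The fourth follows by reversing the order of the samples.

Moreover, $\hat v\le\frac12+\varepsilon$ except with probability $2^Ne^{-2N}$. A union bound over the at most $3^N$ nodes gives a total failure probability of at most $5\cdot3^Ne^{-2N}\le2^{-N}$.

Outside this event, every open node has at least $(p_0/2-3\varepsilon)K$ private samples. Its relaxation then exceeds $\hat v$ by at least $\gamma p_0/2-5\varepsilon>\varepsilon$. Lemma 3 completes the proof. ∎

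### C.3. A solution of the pairwise relaxation

Set $s=8a$ and $L=2s$, so that $w=128a/n$. At an open node, let $H_{k'}$ consist of the first $2s$ products of $F_0$ on list $k'$, or all of them if there are fewer. Say that $k$ conflicts with $k'$ if $|A_k\cap H_{k'}|>s$. By (10) and (9), the probability in (11) is at most
$$2\binom{2s}s(2w)^s\le2(8w)^s=2\Big(\frac{1024a}n\Big)^{8a}\le\frac1{4K}.$$

Let $x$ equal $1$ on $I\cup\{N\}$, $0$ on $Z$, and $1/(2s)$ on $F_0$. On the exclusion sets $E$ of sample $k$, put
$$y_k(E)=\begin{cases}\min\{1/2,x(E)\}&\text{if $k$ is private and }N\notin E,\\ \min\{1,x(E)\}&\text{otherwise}.\end{cases}$$
This satisfies (1), since every product preceding $N$ on a private list has $x_i\le1/2$.

To verify (4), let $E$ be an exclusion set of $k$ and let $k'\neq k$. We always have $y_{k'}(E)\le\min\{1,x(E)\}$. The only remaining case is that $k$ is private, $E\subseteq A_k$, and $y_k(E)=1/2$. Then $E\subseteq F_0\cup Z$, and within $F_0\cup Z$ the vector $y_{k'}$ is supported on $H_{k'}$. Hence
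$$y_{k'}(E)\le\frac{|A_k\cap H_{k'}|}{2s}\le\frac12=y_k(E).$$

Finally, let $\varphi(A)=1-\min\{1,x(A)\}$. By (7), a sample that is not private earns $\frac12+\frac12\xi_k\varphi(A_k)$. A private sample has $\varphi(A_k)=0$ and earns $3/4$. Lemma 4 applies with $\gamma=1/4$ and $p_0=e^{-2048ab/n}/36$, which proves the theorem for large enough $C$. ∎

## Appendix D. Proofs of Lemma 2 and Theorem 4

### D.1. Proof of Lemma 2

Let $D=\lceil3\sqrt{L/m}\,\rceil\le4\sqrt{L/m}$, and let $\mathrm{Ch}_D$ be the Chebyshev polynomial of degree $D$. Define
$$h(t)=\frac{L\big(1-\mathrm{Ch}_D(1-2t/L)\big)}{2D^2t},\qquad g(t)=h(t)^{2m}\prod_{j=1}^{m-1}\Big(1-\frac tj\Big)^2.$$
Since $\mathrm{Ch}_D(1)=1$ and $\mathrm{Ch}_D'(1)=D^2$, the function $h$ is a polynomial of degree $D-1$ with $h(0)=1$. Thus $g\ge0$, $g(0)=1$, and $\deg g=2mD-2\le8\sqrt{Lm}-2$.

The polynomial $g$ vanishes at $1,\ldots,m-1$. For integers $m\le t\le L$, the bound $|\mathrm{Ch}_D|\le1$ on $[-1,1]$ gives $0\le h(t)\le L/(D^2t)\le m/(9t)$. Also,
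$$\prod_{j=1}^{m-1}\Big|1-\frac tj\Big|=\frac mt\binom tm\le\frac mt\Big(\frac{et}m\Big)^m.$$
Therefore
$$\sum_{t=1}^Lg(t)\le(e/9)^{2m}\sum_{t\ge m}(m/t)^2\le(e/9)^{2m}(1+m)\le e^{-m}.\qquad∎$$

### D.2. Proof of Theorem 4

Let $\rho=a\sqrt{b/N}$. From $a\sqrt{N/b}\le L\le2a\sqrt{N/b}$, we obtain $Lb/N\ge\rho$ and $\rho/128-1\le m\le L$. If $m=0$, then $\rho\le128$ and the theorem follows from $q\le1$. Assume that $m\ge1$.

**Step 1: stopping rules.** Fix a node and any vector $\mu$ with entries in $[0,1]$, feasible or not. Consider the rule that skips $Z$, gives up at the $(L+1)$th free product, and reads nothing after the first product of $I$. For the products $j_1,j_2,\ldots$ that it considers, define $u_\ell(\mu)$ as in Section 5.2, and let
$$Y_\ell=\min\Big\{1,\sum_{\ell'\le\ell}\max\{0,u_{\ell'}(\mu)\}\Big\}.$$
The rule accepts $j_\ell$ with unconditional probability $Y_\ell-Y_{\ell-1}$. This is a stopping rule because $Y_\ell$ depends only on $j_1,\ldots,j_\ell$. Its payoff $f_\mu=\sum_\ell r_{j_\ell}(Y_\ell-Y_{\ell-1})$ therefore satisfies $\mathbb Ef_\mu\le V$.

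Now let $(\mu,q)$ be feasible and let $k$ be short. By (6), we have $0\le Y_\ell-Y_{\ell-1}\le u_{k,\ell}(\mu)$, and the shortfalls sum to at most $e^{-m}$. Hence $q_k$ exceeds the value of $f_\mu$ on sample $k$ by at most $e^{-m}$.

**Step 2: a finite family.** We have $0\le g\le1$ on $\{0,\ldots,L\}$. For $|E|\le L$, the coefficient of $\prod_{i\in G}x_i$ in the multilinear expansion of $g(x(E))$ is $\sum_{H\subseteq G}(-1)^{|G\setminus H|}g(|H|)$. Its absolute value is at most $2^{|G|}$.

Summing over $G$ shows that each $u_\ell$ is $3^N$-Lipschitz in the maximum norm. Each $Y_\ell$ is then $N3^N$-Lipschitz, and summation by parts shows that $f_\mu$ is $N^23^N$-Lipschitz.

Rounding $\mu$ to multiples of $1/\lceil N^2(3e)^N\rceil$ thus changes $f_\mu$ by at most $e^{-N}$ on every list. Over all nodes, there are at most $3^Ne^{4NM(a)}$ rounded rules. By (8), they satisfy $\mathbb E\Delta\le2\sqrt{NM(a)/K}$.

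**Step 3: the bound.** By Steps 1 and 2 and Lemma 1, every leaf has value at most
$$V+\Delta+e^{-m}+e^{-N}+e^{-\rho}.$$
Since $\rho\le N$, the last three terms sum to at most $5e^{-\rho/128}$. Taking expectations proves the theorem. ∎

## Appendix E. Proof of Theorem 5

Use the instance of Appendix C.2 with $s=8a$ and $L=\lceil64a\sqrt{N/b}\,\rceil$. Let $\rho=a\sqrt{b/N}$. For small $c$,
$$8s\le L\le n/128,\qquad s^2/L\le\rho,\qquad Lb/n\le256\rho.$$

**Step 1: two random assortments.** Let $\Phi_D$ be the probability distribution on $[-\pi,\pi]$ given by the Fejér kernel, whose Fourier coefficient at the integer $t$ is $(1-|t|/D)^+$. Let $\delta_0$ be the point mass at zero.

At an open node, form a random assortment as follows. Draw an angle $\theta$, include $I\cup\{N\}$, and include each product of $F_0$ independently with probability $\sin^2(\theta/2)$. Let $\nu$ be the resulting distribution when $\theta\sim\Phi_{2s}$, and let $\nu'$ be the distribution when $\theta\sim\frac12(\delta_0+\Phi_s)$.

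Let $\psi(j)$ and $\psi'(j)$ be the probabilities, under $\nu$ and $\nu'$, that the assortment misses a given $j$-subset of $F_0$. If $X_j+j$ is binomial with parameters $2j$ and $1/2$, then $\cos^{2j}(\theta/2)=\mathbb E\cos(\theta X_j)$. Consequently,
$$\psi'(j)-\psi(j)=\mathbb E\Big[\tfrac12+\tfrac12\big(1-\tfrac{|X_j|}s\big)^+-\big(1-\tfrac{|X_j|}{2s}\big)^+\Big].$$
The expression in brackets is nonnegative. It is zero when $|X_j|\le s$, and it is $1/2$ when $|X_j|\ge2s$. In particular, $\psi'(j)=\psi(j)$ for $j\le s$. By inclusion–exclusion, $\nu$ and $\nu'$ have the same marginals on every set of at most $s$ products.

Now let $j\ge L$. For integers $0\le t\le j/2$,
$$\mathbb P(X_j=t)\ge4^{-j}\binom{2j}j\Big(1-\frac tj\Big)^t\ge\frac{e^{-2t^2/j}}{2\sqrt j}.$$
The interval $[2s,2s+\sqrt j\,]$ lies in $[0,j/2]$ and contains at least $\sqrt j$ integers, each with $t^2\le8s^2+2j$. Summing over these integers and their negatives gives
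$$\psi'(j)-\psi(j)\ge\tfrac12\mathbb P(|X_j|\ge2s)\ge\tfrac12e^{-4-16\rho}.\tag{12}$$

**Step 2: conflicts.** Say that $k$ conflicts with $k'$ if some set $E\subseteq A_k\cap F_0$ with $|E|>s$ has the form $E=E_{k,\ell}\setminus Z=E_{k',\ell'}\setminus Z$.

Condition on $k$ being a candidate and on $|A_k\cap F_0|$. By symmetry, the first $j$ products of $A_k\cap F_0$ form a uniformly random $j$-subset of $F_0$. Sample $k'$ has at most one set $E_{k',\ell'}\setminus Z$ of each size, and only the sizes $s<j\le|F_0|/2$ matter. By (9), the probability of a conflict is at most
$$N\Big/\binom{\lfloor n/2\rfloor}{s}\le\frac1{8K}.$$
Thus (11) holds.

**Step 3: a feasible solution.** Give $(y_k,q_k)$ its expected value under $\nu'$ if $k$ is private, and under $\nu$ otherwise. Give $(x,\mu)$ its expected value, which is the same under both distributions because $a\le s$. Every valid inequality involving a single sample holds, since its variables form a convex combination of assortments in the node.

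To verify (5), suppose that $E=E_{k,\ell}\setminus Z=E_{k',\ell'}\setminus Z$ with $k\neq k'$. If neither sample is private, both use $\nu$. Suppose then that $k$ is private. Either $N\in E$, or $E\subseteq A_k\cap F_0$ and $|E|\le s$. In both cases, the assortment meets $E$ with the same probability under $\nu$ and $\nu'$, so (5) holds.

**Step 4: its value.** Let $\varphi(A)=\mathbb P_\nu(S\cap A=\emptyset)$. By (7) and (12), Lemma 4 applies with
$$\gamma=\tfrac14e^{-4-16\rho},\qquad p_0\ge e^{-2^{15}\rho}/36.$$
This proves the theorem for large enough $C$.

If (5) is not used, declare that no samples conflict. The upper limit on $K$ is then never needed. ∎

## Appendix F. Proof of Corollary 1

For the basic and static relaxations, Theorem 1 gives the lower bound. Complete enumeration with $K=\lceil N/\varepsilon^2\rceil$ gives the upper bound.

For the other upper bounds, recall that $V=v^*\le\mathbb E\hat v$. Apply Theorem 2 with
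$$a=b=\big\lceil\sqrt{N\ln(4/\varepsilon)}\,\big\rceil,\qquad K=\lceil16M(a)/\varepsilon^2\rceil,$$
and Theorem 4 with
$$a=b=\big\lceil(128^2N\ln^2(20/\varepsilon))^{1/3}\big\rceil,\qquad K=\lceil64NM(a)/\varepsilon^2\rceil.$$
In both cases the expected gap is at most $\varepsilon/2$. The gap is nonnegative, so by Markov's inequality it is at most $\varepsilon$ with probability at least $1/2$.

For the other lower bounds, let $\lambda=\ln(1/\varepsilon)$, and choose $\varepsilon_1\le\varepsilon_0$ so that $\lambda\ge2C$. Apply Theorem 3 with $a=b=\lfloor\sqrt{N\lambda/(2C)}\rfloor$, and Theorem 5 with $a=b=\lfloor(N\lambda^2/(4C^2))^{1/3}\rfloor$. A tree of cost at most $M(a)$ uses at most $M(a)$ samples, has at most $M(b)$ leaves, and has degree at most $a$. On the corresponding MNL model, with probability at least $1-2^{-N}$, every such tree has gap greater than $\varepsilon$.

All four choices satisfy $a=O(N^{3/4})$, so $M(a)=N^{\Theta(a)}$. Proposition 1 transfers the bounds between the rebuilt and pairwise relaxations. ∎
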